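# THE DOUBLE EXPONENTIAL LAW FOR MAXIMUM DEVIATIONS WITHOUT PICKANDS' CONDITION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\dots$ are independent observations from a bounded density $f$ on $R^d$, and form the estimate

$$f_n(x)=(\tau^d/n)\sum_{i=1}^n G(x,\tau(x-X_i)),\tag{1.1}$$

where $\tau=\tau(n)$ satisfies the usual conditions for uniform consistency,

$$\tau\to\infty,\qquad \tau^d\log\tau=o(n).\tag{1.2}$$

Put $L=(2d\log\tau)^{1/2}$ and $Y_n(x)=(n/\tau^d)^{1/2}(f_n(x)-Ef_n(x))$, and let $M_n$ be the supremum of $|Y_n(x)|$ over a given set.

Woodroofe [24] treated $d=1$, Hölder continuous $f$ and $G$, and $\tau$ between two powers of $n$. He showed that the maximum of the standardized deviation over an interval is asymptotic to $L$ in probability, but he obtained a limiting distribution only for the maximum over a grid of spacing $1/\tau$. His first-order law has since been extended to very general kernels. Limiting distributions for the full maximum have required much more, notably an expansion of the correlation function such as Pickands' condition $1-r(t)\sim C|t|^\alpha$. We show that no such expansion is needed.

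Our main result, Theorem 3.1, gives conditions under which there are constants $b_n\sim\sigma L$ with

$$P(L(M_n-b_n)/\sigma\le z)\to\exp(-e^{-z}),\qquad z\in R^1,\tag{1.3}$$

where $\sigma^2$ is the limit of the largest variance of $Y_n$. The kernel must be bounded and integrable and decay faster than $1/\log|y|$, and the largest variance must be nearly attained at sufficiently many places. The only local assumption is that the expected maximum over a single bandwidth is $o(L)$. There are two principal consequences.

(a) Relation (1.3) holds for the supremum over all of $R^d$, for *every bounded density* and every $\tau$ satisfying (1.2). The kernel may be any convolution or wavelet kernel which has an integrable decreasing majorant and is of VC type; Hölder continuity of any order suffices for the latter (Theorem 3.2).

(b) Take the standardized deviation over the rational points of a cube near which $f$ is positive and continuous, and any bounded, measurable convolution kernel with compact support. Then *the first-order law is equivalent to* (1.3) (Theorem 3.3).

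In this generality $b_n$ is a quantile which may depend on $f$, and we have no closed form for it. Section 4 gives the constants in two cases. Theorem 4.1 does so for every continuous stationary normal field satisfying Berman's condition $r(t)\log|t|\to0$, and thereby removes the local hypothesis from the classical limit theorem for normal maxima. Theorem 4.2 does so for the kernels and densities of [24], in a narrower range of $\tau$, with constants that do not involve $f$.

Since we assume neither a local limit process nor the validity of a normal approximation, we do not try to evaluate the probability that a local maximum exceeds a high level $u$. We determine only how that probability changes when $u$ is increased by $z/u$. This is done in Theorem 5.1, a large deviation theorem for the largest coordinate of a sum of bounded independent vectors, which involves neither the dimension nor the correlations. It is used in Section 3 and proved in Section 5. Section 2 collects the notation and some inequalities.

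For first-order laws see [20] and [8]. The closest earlier work on (1.3) is that of Bickel and Rosenblatt [2], Rio [19], and Giné, Koltchinskii and Sakhanenko [9] for convolution kernels, and [10], [4] and [12] for particular wavelet and projection kernels. These papers identify the constants, under local conditions on the variance and the correlation. In [4] the condition is verified numerically for the Daubechies wavelets of orders 6 to 20. Chernozhukov, Chetverikov and Kato [5] construct confidence bands without deciding whether a limit exists. For normal processes the classical results are those of Berman [1], Pickands [17], and Qualls and Watanabe [18], who allow $1-r$ to vary regularly. The analogue of Theorem 5.1 for a fixed normal process goes back to Tsirelson [22].

**2. Preliminaries.** We write $|\cdot|$ for the maximum norm on $R^d$, and $C$ for constants which depend neither on $n$ nor on the point or set being considered. In Sections 2 and 3 we assume (1.2), and $x$ ranges over a countable set $D$. Both $D$ and $G$ may depend on $n$. The kernel need not be positive or normalized, so a weight function may be absorbed into it. Its sections $G_x=G(x,\cdot)$ are Borel functions with

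$$\sup_{n,x}\,(\|G_x\|_1+\|G_x\|_\infty)<\infty,\tag{2.1a}$$

$$\sup_{n,x}\ \sup_{|y|\ge t}|G(x,y)|=o(1/\log t)\quad\text{as }t\to\infty.\tag{2.1b}$$

Let $\lambda=n\tau^{-d}$, so that $L^2=o(\lambda)$, and let $g_x(y)=\lambda^{-1/2}G(x,\tau(x-y))$. Then $Y_n(x)=\sum_{i\le n}(g_x(X_i)-Eg_x(X_1))$, and

$$|g_x|\le C\lambda^{-1/2},\qquad nE|g_x(X_1)|\le C\lambda^{1/2},\qquad \sigma_n^2(x):=nEg_x^2(X_1)\le C.\tag{2.2}$$

A *cell* is a cube $\tau^{-1}(k+[0,1)^d)$ with $k\in Z^d$. We put $M(A)=\sup_{x\in A\cap D}|Y_n(x)|$, with $M(A)=0$ if $A$ misses $D$, and $M_n=M(R^d)$.

Three known inequalities will be needed. Let $\xi_i=(\xi_{i,t})_{t\in I}$, $i=1,\dots,m$, be independent random vectors with $I$ countable and $|\xi_{i,t}|\le c$, and put $S_t=\sum_i\xi_{i,t}$. If the vectors are centered, $v=\sup_t\operatorname{Var}S_t$ and $Z=\sup_tS_t$, then by [11], Theorems 1.1 and 1.2,

$$P(\pm(Z-EZ)\ge y)\le\exp\{-y^2/(2v+4cEZ+3cy)\},\qquad y>0.\tag{2.3}$$

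If they are centered and $\psi$ has Lipschitz constant $b$ on $[-c,c]$, then by symmetrization and contraction ([14], Chapters 4 and 6),

$$E\sup_t\Big|\sum_i(\psi(\xi_{i,t})-E\psi(\xi_{i,t}))\Big|\le 8b\,E\sup_t|S_t|.\tag{2.4}$$

Finally, without centering, let $V=E\sup_t\sum_i\xi_{i,t}^2$ and $Z'=\sup_t(a_t+S_t)$, where the $a_t$ are bounded constants. Then, with an absolute constant $C$,

$$P(|Z'-EZ'|\ge y)\le C\exp\{-y/(C(c+V^{1/2}))\}.\tag{2.5}$$

For $a_t=0$ this is a weak form of Theorem 1.4 of [21]. The general case follows on dividing each $a_t$ into $k$ equal non-random summands and letting $k\to\infty$.

Let $N$ be a Poisson variable with mean $n$, independent of the observations. Define $M^\circ(A)$ like $M(A)$, but from the sums $\sum_{i\le N}g_x(X_i)-nEg_x(X_1)$, whose variances are $\sigma_n^2(x)$. The Poisson process $\{X_1,\dots,X_N\}$ is the limit in total variation, as $m\to\infty$, of $m$ independent trials each of which yields an observation with probability $n/m$. The relevant moments converge as well. Hence (2.3)–(2.5) apply to the Poisson sums. So does Theorem 5.1, on taking $m$ large enough for each $n$.

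LEMMA 2.1. *For every set $A$, $E|M^\circ(A)-M(A)|\le n^{-1/2}EM(A)+C\tau^{-d/4}$.*

PROOF. We may suppose $A\cap D$ finite. Keeping $g_x$ fixed, let $Z_k$ be the maximum of $|\sum_{i\le k}(g_x(X_i)-Eg_x(X_1))|$. By Jensen's inequality $EZ_k$ increases and $EZ_k/k$ decreases. If $k<l$, evaluating the longer sum at the point which maximizes the shorter gives $E(Z_k-Z_l)_+\le C((l-k)/n)^{1/2}$. Thus

$$E|Z_k-Z_n|\le n^{-1}|k-n|\,EZ_n+C(|k-n|/n)^{1/2}.$$

Now use $E|N-n|\le n^{1/2}$ and $|M^\circ(A)-Z_N|\le C|N-n|\lambda^{1/2}/n$. QED

A bounded class of functions is of *VC type* if there are constants $A_0,v_0$ such that, for every probability $Q$ and $0<\epsilon\le1$, it is covered by $(A_0/\epsilon)^{v_0}$ balls of radius $\epsilon$ in $L_2(Q)$. By a *majorant* we mean a bounded, non-increasing function $\kappa$ with $\int_{R^d}\kappa(|y|)\,dy<\infty$.

LEMMA 2.2. *Let $k_x(y)=G(x,\tau(x-y))$. Then $EM(A)\le C$ for all cells $A$ if either of the following holds uniformly in $n$:*

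(i) *$\sup_y|k_x(y)-k_{x'}(y)|\le C(\tau|x-x'|)^\beta$ for some $\beta>0$;*

(ii) *the class $\{k_x\}$ is of VC type, and $|G(x,y)|\le\kappa(|y|)$ for a majorant $\kappa$.*

PROOF. Under (i), Bernstein's inequality and (2.2) bound the exponential Orlicz norm of $Y_n(x)-Y_n(x')$ by $C(\tau|x-x'|)^{\beta/2}$ within a cell, and that of $Y_n(x)$ by $C$. Dyadic chaining gives the result, as in Lemmas 3.1 and 3.2 of [24].

Under (ii), let $a$ be a corner of $A$ and put $F_A(y)=\kappa((\tau|y-a|-1)_+)$. Then $|k_x|\le F_A$ for $x\in A$. With $dQ'=F_A\,dQ/\int F_A\,dQ$,

$$\int(k_x-k_{x'})^2dQ\le2\|k_x-k_{x'}\|_{L_2(Q')}\int F_A\,dQ,\qquad x,x'\in A.$$

So these functions have polynomial uniform covering numbers relative to the envelope $(\kappa(0)F_A)^{1/2}$. The uniform entropy inequality ([23], Theorem 2.14.1) gives $EM(A)\le C(nEF_A(X_1)/\lambda)^{1/2}\le C$. QED

**3. Convergence in distribution.**

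THEOREM 3.1. *Let $f$ be bounded, let* (1.2) *and* (2.1) *hold, and suppose that*

(A) *$EM(A)=o(L)$ uniformly over cells $A$;*

(B) *$\sup_{x\in D}\sigma_n(x)\to\sigma>0$, and for each $s\in[0,\sigma)$ the number of cells which meet $\{x\in D:\sigma_n(x)\ge s\}$ is $\tau^{d+o(1)}$.*

*Then* (1.3) *holds with constants $b_n\sim\sigma L$.*

PROOF. We may take $\sigma=1$. We may also replace $D$, for each $n$, by a finite subset so large that (B) is preserved and $M_n$ changes by $o(1/L)$ in probability. If $A$ is a union of $k\le\tau^{d+1}$ cells, then (A), (2.3) and a union bound give

$$EM(A)\le o(L)+C(\log 2k)^{1/2}.\tag{3.1}$$

In particular $EM_n=O(L)$. By Lemma 2.1 it is enough to treat the Poisson sums, and (3.1) holds for them too. We do so, and omit the superscript.

By (2.1b) there are integers $\ell\to\infty$ with

$$\log\ell=o(L^2),\qquad \eta:=\sup_x\sup_{|y|\ge\ell}|G(x,y)|=o(L^{-2}).$$

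By (B) there are $s_n\to1$ such that $\tau^{d+o(1)}$ cells contain a point of $D$ with $\sigma_n(x)\ge s_n$. Call these cells good.

For $j=0,\dots,\ell-1$, consider deleting every cell whose index has a coordinate in $[2\ell j,2\ell(j+1))$ modulo $2\ell^2$. Any one cell is deleted for at most $d$ values of $j$. We can therefore fix $j$ so that the proportion of good cells deleted, and the probability that the first maximizing point is deleted, are both at most $2d/\ell$.

The remaining cells form cubes at mutual distances at least $2\ell/\tau$. Those cubes which meet $D$ will be called *blocks*. With probability tending to one, $M_n=\max_BM(B)$, where $B$ runs over the blocks. Put

$$\Lambda(u)=\sum_BP(M(B)>u).$$

LEMMA 3.1. *Uniformly for $L/3\le u\le2L$ and bounded $z$,*

$$\log\Lambda(u)=\tfrac12(L^2-u^2)+o(L^2),\qquad \Lambda(u+z/u)/\Lambda(u)\to e^{-z}.$$

PROOF. Let $s_B=\max_{B\cap D}\sigma_n$. By (3.1), $EM(B)=o(L)$ uniformly, so (2.3) gives

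$$P(M(B)>u+z/u)\le\exp\{-u^2/(2s_B^2+o(1))\}.\tag{3.2}$$

If $s_B\ge\frac12$, apply Theorem 5.1(i) to the variables $\pm Y_n(x)/s_B$, $x\in B\cap D$. Their summands are $O(\lambda^{-1/2})=o(1/u)$, and we obtain

$$\log P(M(B)>u)\sim-\frac{u^2}{2s_B^2},\qquad \frac{P(M(B)>u+z/u)}{P(M(B)>u)}=e^{-z/s_B^2}+o(1).\tag{3.3}$$

These relations are uniform, because the theorem applies to any sequence of choices of $B$ and $u$, and the ratio is monotone in $z$.

There are $\tau^{d+o(1)}$ blocks, and $\tau^{d+o(1)}$ of them have $s_B\ge s_n$. Since $\tau^d=\exp(L^2/2)$, the first assertion follows. By (3.2), the blocks with $s_B<1-\epsilon$ then contribute $o(\Lambda(u))$ to both $\Lambda(u)$ and $\Lambda(u+z/u)$. The second assertion follows from (3.3).

Let $b_n=\inf\{u:\Lambda(u)\le1\}$. Lemma 3.1 shows that $b_n\sim L$ and that

$$\Lambda(b_n+z/L)\to e^{-z},\qquad \Lambda(b_n-k/L)\le e^{2k},\quad k=0,1,\dots,\tag{3.4}$$

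the inequality holding for all large $n$. For $k\le L^2/2$ the inequality comes from iterating the lemma, and for larger $k$ from counting the blocks.

Let $B^+$ be the open $(\ell/\tau)$-neighborhood of $B$, and let $\bar M(B)$ be the conditional expectation of $M(B)$ given the Poisson points in $B^+$. The sets $B^+$ are disjoint, so the variables $\bar M(B)$ are independent.

LEMMA 3.2. *There are constants $\rho_n\to0$ such that, given the points in $B^+$, the conditional probability that $L|M(B)-\bar M(B)|\ge y$ is at most $Ce^{-y/\rho_n}$, for all $B$ and $y>0$.*

PROOF. Apply (2.5) to the points outside $B^+$, absorbing the other points and the centering into the constants $a_t$. We may take $c=\eta\lambda^{-1/2}$. By (2.2), and (2.4) with $\psi(y)=|y|$,

$$V\le c\,E\max_{x\in B\cap D}\sum_{i\le N}|g_x(X_i)|\le c\,(C\lambda^{1/2}+8EM(B))\le C\eta.$$

Hence $L(c+V^{1/2})\to0$, which proves the lemma.

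For large $n$ it follows that $P(\bar M(B)>u)\le2P(M(B)>u-1/L)$ for every $u$. Fix $z$ and $0<\epsilon<1$, and let $u=b_n+z/L$. Classify the outcomes according to the integer part $k$ of $L(u-\bar M(B))_+$. By (3.4) and Lemma 3.2,

$$\sum_BP\big(\max(M(B),\bar M(B))>u,\ L|M(B)-\bar M(B)|>\epsilon\big)\le C_z\sum_{k\ge0}e^{2k-\max(k,\epsilon)/\rho_n}\to0.\tag{3.5}$$

Together with (3.4), this shows that $\sum_BP(\bar M(B)>b_n+z/L)\to e^{-z}$. The terms tend to zero uniformly by (3.2). Independence now gives (1.3) for $\max_B\bar M(B)$, and (3.5) transfers it to $\max_BM(B)$. QED

Theorem 3.1 covers the setting of [24], where $G$ is a bounded, non-negative, Hölder continuous function on $R^2$ with $\int G_x=1$ and $\sup_x\int|y|G(x,y)\,dy<\infty$. If $G$ has Hölder exponent $\beta$ and $G(x,y)=a$, then $|y|a^{1+1/\beta}\le C$, which gives (2.1b). Lemma 2.2 gives (A), and bounded weights preserve it. If $f$ is positive and continuous near $[-1,1]$, then (B) holds there with $\sigma=1$ after division by $\|G_x\|_2f(x)^{1/2}$.

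The next theorem requires no continuity of $f$.

THEOREM 3.2. *Let $f$ be any bounded density on $R^d$, let* (1.2) *hold, and let*

$$f_n(x)=(\tau^d/n)\sum_{i=1}^nK(\tau x,\tau X_i).$$

*Suppose that $K(x+k,y+k)=K(x,y)$ for $k\in Z^d$, that $|K(x,y)|\le\kappa(|x-y|)$ for a majorant $\kappa$, and that $\{K(x,\cdot)\}$ is of VC type. Let $D$ consist of all $x\in R^d$ with $\tau x$ rational, and suppose that*

$$\sigma^2:=\|f\|_\infty\sup_{q\ \mathrm{rational}}\|K(q,\cdot)\|_2^2>0.$$

*Then* (1.3) *holds with constants $b_n\sim\sigma L$.*

PROOF. Here $G(x,y)=K(\tau x,\tau x-y)$. Condition (2.1) holds because $\kappa(t)=O(t^{-d})$, and (A) holds by Lemma 2.2. For $0<\epsilon<\sigma$ let $D_\epsilon=\{x\in D:\sigma_n(x)\ge\epsilon\}$. The envelopes of Lemma 2.2 satisfy $\sum_AF_A^2\le C$, and $\sigma_n^2\le\tau^dEF_A^2(X_1)$ on $A$. So $D_\epsilon$ meets at most $C\tau^d/\epsilon^2$ cells.

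Clearly $\sigma_n\le\sigma$. Given $s<\sigma$, choose a rational $q$ such that $f(y)\|K(q,\cdot)\|_2^2>s^2$ on a set of positive measure. Let $y$ be a Lebesgue point of $f$ in this set, and let $x$ be the point of its cell with $\tau x-q\in Z^d$. Then $\sigma_n^2(x)\to f(y)\|K(q,\cdot)\|_2^2$. By Fatou's lemma, the cells which meet $\{x\in D:\sigma_n(x)\ge s\}$ have total volume bounded away from zero. Thus (B) holds for $D_\epsilon$, and Theorem 3.1 applies to it.

For a class of VC type whose members have second moments at most $\delta^2$, the expected supremum of the absolute centered sums is at most

$$C\{(n\delta^2\log(C/\delta))^{1/2}+\log(C/\delta)\}$$

([8], Theorem 2.1). Taking $\delta^2=\epsilon^2\tau^{-d}$ gives $EM(D\setminus D_\epsilon)\le C\epsilon L+o(L)$, with $C$ independent of $\epsilon$. Choose $\epsilon$ with $C\epsilon<\sigma/2$. By (2.3), $M_n=M(D_\epsilon)$ with probability tending to one. QED

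If $K$ is continuous or right continuous in its first argument, then $M_n$ is the supremum over all of $R^d$. The VC condition holds for $K(x,y)=\phi(p(x-y))$ with $\phi$ of bounded variation and $p$ a polynomial ([8]).

Given the other hypotheses, it also holds whenever $K$ is uniformly Hölder continuous in its first argument. To see this, take $\tau=1$. All but $C\epsilon^{-2}$ cells have $\int F_A^2\,dQ<\epsilon^2$, and the functions belonging to each of the others have a uniform $\epsilon$-net of polynomial size. In particular, the theorem applies to the projection kernels of all the Daubechies wavelets and their tensor products.

We now show that, for convolution kernels with compact support, condition (A) is exactly what is needed.

THEOREM 3.3. *Let $K$ be a bounded Borel function with compact support and $\|K\|_2>0$, and let $f$ be bounded, and positive and continuous near $[-1,1]^d$. Let $G(x,y)=K(y)/(\|K\|_2f(x)^{1/2})$, and let $D$ be the set of rational points of $[-1,1]^d$. Under* (1.2) *the following are equivalent:*

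(i) *$M_n/L\to1$ in probability;*

(ii) *condition* (A);

(iii) *relation* (1.3), *with $\sigma=1$ and some $b_n\sim L$.*

PROOF. Since $\sigma_n\to1$ uniformly, (ii) implies (iii) by Theorem 3.1. Plainly (iii) implies (i).

Assume (i). The lower tail bound in (2.3) gives $EM_n=O(L)$, so we may pass to the Poisson sums. If (A) fails, then along a subsequence some cell $A$ has $EM(A)\ge\epsilon L$. Every cube $B\subset[-1,1]^d$ of side $2/\tau$ contains a rational translate of $A$.

The expected supremum of absolute centered Poisson sums is monotone in the intensity, by Jensen's inequality, and subadditive in it. Since $f$ is bounded above and below near $[-1,1]^d$, there is therefore a fixed $\theta\in(0,1)$ with $EM(B)\ge2\theta L$ for all such $B$. By (2.3), $P(M(B)>\theta L)\to1$ uniformly.

Theorem 5.1(ii) gives

$$P(M(B)>u+1/u)\ge e^{-1-o(1)}P(M(B)>u)$$

uniformly in $B$ and $\theta L\le u\le2L$. Each such step increases $u^2$ by at least 2. Hence, with $u_1=(1+\theta^2/2)^{1/2}L$,

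$$P(M(B)>u_1)\ge\tau^{-d(1-\theta^2/2)+o(1)}.$$

As $K$ has compact support, we can find $\tau^d/C$ cubes whose maxima are independent. So $P(M_n>u_1)\to1$ along the subsequence, contrary to (i). QED

**4. The centering constants.** Let $W$ be a stationary normal field on $R^d$ with continuous paths, mean zero, variance one and correlation function $r$. Define

$$H(u)=E\exp\Big(u\max_{t\in[0,1]^d}W(t)-u^2/2\Big).\tag{4.1}$$

THEOREM 4.1. *If $r(t)\log|t|\to0$ as $|t|\to\infty$, then as $\tau\to\infty$, with $L=(2d\log\tau)^{1/2}$,*

$$P\Big(L\big(\max_{[0,\tau]^d}W-L\big)-\log\frac{H(L)}{(2\pi)^{1/2}L}\le z\Big)\to\exp(-e^{-z}).$$

*The same holds for $\max|W|$, with $2H(L)$ in place of $H(L)$.*

PROOF. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\Psi=1-\Phi$, $p(u)=P(\max_{[0,1]^d}W>u)$ and $R=p/\Psi\ge1$. The first lemma combines classical facts: the monotonicity is due to Ylvisaker [25], and the link with the Laplace transform to Lifshits [15]. We include a proof because its uniformity will be needed.

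LEMMA 4.1. *$R$ is non-decreasing. As $u\to\infty$, $\log R(u)=o(u)$, and $R(u+s)\sim R(u)\sim H(u)$ uniformly for bounded $s$.*

PROOF. The maximum of finitely many distinct, jointly normal, standardized variables $W_j$ with correlations $r_{jk}$ has density

$$\varphi(y)\sum_jP\big(W_k-r_{jk}W_j\le(1-r_{jk})y\text{ for all }k\ne j\big).$$

The sum increases with $y$. Hence the ratio of the tail to $\Psi$ increases, and this property passes to the limit.

Write $p(u)=\Psi(u-a(u))$, so that $a\ge0$. By the Gaussian isoperimetric inequality $a$ is non-increasing. By continuity of the paths, the unit cube is a union of finitely many pieces on each of which the expected maximum is below $\epsilon$. Gaussian concentration then gives $p(u)\le C_\epsilon\exp(-(u-\epsilon)^2/2)$ for $u>\epsilon$. Thus $a(u)\to0$, and so $\log R(u)=o(u)$.

Since the derivative of $\varphi/\Psi$ lies between 0 and 1,

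$$R(u)\le R(u+s)\le\frac{\Psi(u+s-a(u))}{\Psi(u+s)}\le e^{sa(u)}R(u),\qquad s\ge0.$$

This gives $R(u+s)\sim R(u)$. Finally,

$$H(u)=\int ue^{uy-u^2/2}\Psi(y)R(y)\,dy=ER(u+\zeta-\omega/u),$$

where $\zeta$ and $\omega$ are independent standard normal and exponential variables. Dominated convergence gives $H(u)\sim R(u)$.

LEMMA 4.2. *If $u\to\infty$ and the positive integer $m$ satisfies $\log m=o(u^2)$, then*

$$P(\max_{[0,m]^d}W>u)\sim m^dp(u),\qquad P(\max_{[0,m]^d}|W|>u)\sim2m^dp(u).$$

PROOF. The upper bounds are immediate. For every $\delta>0$ we have $\sup_{|t|\ge\delta}|r(t)|<1$, since $|r(t)|=1$ would imply $|r(jt)|=1$ for all integers $j$. Likewise $\inf r>-1$.

Take two sets, each contained in a unit cube, at distance at least $\delta$. Gaussian concentration for $W(s)+W(t)$ shows that $W$ exceeds $u$ on both with probability at most $p(u)e^{-\gamma u^2}$ for large $u$, where $\gamma=\gamma(\delta)>0$. The same bound holds, at any distance, for $W$ to exceed $u$ on one set and $-W$ on the other.

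Let $\delta=1/(2k)$. In each coordinate direction the unit cube contains $k$ slabs of width $\delta$ at mutual distances at least $\delta$. By Bonferroni's inequality, $W$ exceeds $u$ on a given slab with probability at most $(1+o(1))p(u)/k$. So it exceeds $u$ on $[0,1-\delta]^d$ with probability at least $(1-d/k-o(1))p(u)$. Apply Bonferroni's inequality to the $m^d$ integer translates of this smaller cube, with one or both signs, and let $k\to\infty$. This proves the lemma.

We complete the proof for $W$. The argument for $|W|$ is the same, with $\pm W(t)$ indexed by $t$ and the sign. Let

$$u=L+L^{-1}\big\{z+\log\big(H(L)/((2\pi)^{1/2}L)\big)\big\}.$$

By Lemma 4.1, $u-L\to0$ and

$$\tau^dp(u-y/L)\to e^{y-z}\quad(y\in R^1),\qquad \tau^dp(u-y/L)\le C_ze^{2y}\quad(y\ge0).\tag{4.2}$$

Choose integers $\ell\to\infty$ with $\log\ell=o(L^2)$ and $\rho:=\sup_{|t|\ge\ell}|r(t)|=o(L^{-2})$. Place $(1+o(1))(\tau/\ell^2)^d$ cubes of side $\ell^2$ in $[0,\tau]^d$, separated by gaps of width $\ell$. The remainder is covered by $o(\tau^d)$ unit cubes, and is negligible by (4.2).

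Let $U_j$ be the maximum on the $j$th cube, and let the $U_j'$ be independent with the same marginal laws. Lemma 4.2 and (4.2) give $P(\max_jU_j'\le u)\to\exp(-e^{-z})$.

Let $\zeta_0,\zeta_1,\dots$ be normal with mean zero and variance $\rho$, independent of each other and of everything else. Slepian's inequality says that increasing the covariances, with the variances fixed, makes a normal maximum stochastically smaller. Using it in the manner of [16], we get

$$\max_jU_j+\zeta_0\le_{\rm st}\max_j(U_j'+\zeta_j),\qquad \max_jU_j'+\zeta_0\le_{\rm st}\max_j(U_j+\zeta_j).\tag{4.3}$$

The variance of $L\zeta_j$ tends to zero. By Lemma 4.2, (4.2) and dominated convergence,

$$\sum_jP(\text{exactly one of }U_j\text{ and }U_j+\zeta_j\text{ exceeds }u)\to0,$$

and the same is true of the $U_j'$. The added variables may therefore be removed from (4.3) in the limit, and $P(\max_jU_j\le u)\to\exp(-e^{-z})$. QED

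We return to the estimates of [24]. Let $d=1$, and let $H_x$ be the function (4.1) for the stationary process $W_x$ with correlation function

$$r_x(t)=\|G_x\|_2^{-2}\int G(x,y)G(x,y+t)\,dy.$$

THEOREM 4.2. *Let $f$ be bounded, and positive and Hölder continuous of order $\alpha\in(0,1]$ near $[-1,1]$. Let $G$ be a fixed, bounded, non-negative function, uniformly Hölder continuous of order $\beta\in(0,1]$ on $R^2$, with $\int G(x,y)\,dy=1$ and $\sup_x\int|y|G(x,y)\,dy<\infty$. Suppose that $\tau\log^7n=o(n)$ and $n\log n=o(\tau^{1+2\alpha})$. Then* (1.3) *holds with $\sigma=1$ for*

$$M_n=\max_{|x|\le1}\frac{(n/\tau)^{1/2}|f_n(x)-f(x)|}{\|G_x\|_2f(x)^{1/2}},\qquad b_n=L+\frac1L\log\frac{2\int_{-1}^1H_x(L)\,dx}{(2\pi)^{1/2}L}.$$

PROOF. The bias is $O(\tau^{-\alpha})$, so centering at $Ef_n$ changes $M_n$ by $o(1/L)$. By the Hölder conditions, so does restricting $x$ to a regular grid of $q$ points, where $q$ is a sufficiently large power of $n$.

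Delete gaps as in the proof of Theorem 3.1, now with $\ell=\lceil\log^3n\rceil$. Call a block together with the following gap a period. For each block $B$, choose a point $x_B$ in the part of its period lying in $[-1,1]$, at which $H_x(L)$ equals its average over that part. This is possible because $r_x(t)$ is jointly continuous and $1-r_x(t)\le C|t|^\beta$, which makes $H_x(L)$ continuous in $x$.

Define a normal process to equal $W_{x_B}(\tau x)$ on $B$, independently for different blocks. Its covariances differ from those of the standardized $Y_n$ by $O(1/\ell)$. Between blocks this follows from the first moment condition on $G$. Within a block, the Hölder conditions give an error $O((\ell^2/\tau)^{\min(\alpha,\beta)})$.

We use two results on maxima of $q$ variables. First, for standardized sums of $n$ independent, identically distributed, centered vectors, with coordinates bounded by $c\ge1$ and variances in $[\frac12,2]$, the normal approximation to the probability of a rectangle errs by at most $C(c^2\log^7(qn)/n)^{1/6}$ ([7], Proposition 2.1). Second, if the covariances of two centered normal vectors with such variances differ by at most $\Delta\le1$, the distribution functions of their maxima differ by at most $C\Delta^{1/3}\log^{2/3}(q/\Delta)$ ([6], Theorem 2).

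Here $c^2=O(\tau)$ and $\Delta=O(1/\ell)$, so both errors tend to zero, also when the negatives of the coordinates are adjoined. It therefore suffices to treat the normal process with independent blocks. Since $1-r_x(t)\le C|t|^\beta$, we may return from the grid to the full blocks.

The proofs of Lemmas 4.1 and 4.2 apply to the $W_x$ uniformly in $|x|\le1$. Indeed, their moduli of continuity are uniformly controlled and $r_x\ge0$. Moreover $\sup_{|x|\le1,\,|t|\ge\delta}r_x(t)<1$, by compactness and the bound $r_x(t)\le C/|t|$.

With $u=b_n+z/L$, we thus have $u-L\to0$, and a complete block has exceedance probability

$$(1+o(1))\,4\ell^2H_{x_B}(L)\Psi(u)=\tau^{-1+o(1)}.$$

Incomplete periods at the two ends are negligible. By the choice of the $x_B$, these probabilities have sum

$$(1+o(1))\,2\tau\Psi(u)\int_{-1}^1H_x(L)\,dx\to e^{-z}.$$

The theorem follows by independence. QED

We remark that Hölder kernels need not satisfy Pickands' condition, even in its regularly varying form. Take $0<\beta<1$ and a smooth probability density $K_0$ with compact support. Let $G(x,y)$ be proportional to $K_0(y)(1+\sum_k\omega_k^{-\beta}\cos\omega_ky)$, where $\sum_k\omega_k^{-\beta}<1$ and $\log\omega_{k+1}/\log\omega_k\to\infty$. Then $1-r(t)$ has order $t^{2\beta}$ along $t=\pi/\omega_k$, but is at most $t^{2-o(1)}$ along $t=\omega_k^{-\beta}$.

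**5. Large deviations.** It remains to prove the theorem used in Section 3. We use the notation of (2.3), allowing $m$, $I$ and the vectors to depend on $n$.

THEOREM 5.1. *Let $\xi_1,\dots,\xi_m$ be independent random vectors with coordinates indexed by a countable set $I$. Put $S_t=\sum_i\xi_{i,t}$, $v_t=\operatorname{Var}S_t$, $Z=\sup_tS_t$ and $a_n=E\sup_t|S_t|$. Suppose that* (1) *$E\xi_{i,t}=0$ and $\sup_tv_t\to1$;* (2) *$|\xi_{i,t}|\le c_n$; and* (3) *$u=u_n\to\infty$ and $c_nu\to0$.*

(i) *If $a_n=o(u)$, then $\log P(Z>u)\sim-u^2/2$, and for every real $z$*

$$P(Z>u+z/u)/P(Z>u)\to e^{-z}.\tag{5.1}$$

(ii) *If $a_n=O(u)$ and $\inf_tv_t\to1$, then for $z\ge0$ the lower limit of the ratio in* (5.1) *is at least $e^{-z}$.*

PROOF. The proof has two parts. Resampling a small fraction of the summands shows that the tail cannot fall faster than (5.1) asserts. This adapts an idea which Biskup and Louidor [3] used for the Gaussian free field. The entropy method of Ledoux [13] then shows that the tail cannot fall more slowly.

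By monotone approximation for each $n$, we may suppose $I$ finite. Let $t^*$ be the first maximizing index, and put

$$p=P(Z>u),\qquad U=u(Z-u),\qquad \nu_n(\cdot)=P(U\in\cdot)/p.$$

Kolmogorov's lower exponential inequality ([14], Lemma 8.1), applied to a coordinate of largest variance, gives $p\ge\exp(-(1+o(1))u^2/2)$. In case (i), (2.3) supplies the matching upper bound. In both cases, for fixed $k$ and $\epsilon>0$,

$$P(U>-k,\ v_{t^*}<1-\epsilon)=o(p).\tag{5.2}$$

In case (i) this follows from (2.3) applied to the coordinates with $v_t<1-\epsilon$. In case (ii) the event is eventually empty.

Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put $Q=\max_t\sum_i(\xi_{i,t}-\xi_{i,t}')_+^2$. For every $\epsilon>0$,

$$P\Big(\max_t\Big|\sum_i\xi_{i,t}^2-v_t\Big|>\epsilon\Big)=o(p),\qquad E(Q-1-\epsilon)_+=o(p).\tag{5.3}$$

Indeed, both sums of squares have mean $v_t$, summands at most $4c_n^2$, and variance $O(c_n^2)$. By (2.4), their maximum absolute deviations from $v_t$ have expectation $O(c_na_n)=o(1)$. By (2.3), a maximum deviation exceeding $y\ge\epsilon/2$ therefore has probability at most $\exp(-y/(C_\epsilon c_n^2))$ for large $n$. Since $u^2=o(c_n^{-2})$, (5.3) follows.

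LEMMA 5.1. *In either case, for all large $n$,*

$$\nu_n(-k,\infty)\le e^{3k},\qquad k=0,1,\dots.\tag{5.4}$$

*Every vague subsequential limit $\nu$ of $\nu_n$ on $(-\infty,\infty]$ has on $R^1$ a density $h(y)e^{-y}$ with $h$ non-decreasing, and satisfies $\nu(0,\infty]=1$.*

PROOF. Fix $\theta>0$. Replace each $\xi_i$ by $\xi_i'$ with probability $s=\theta/(2u^2)$, independently, and let $\epsilon_i$ be the indicator of replacement. The resulting variable $U'$ has the same law as $U$, and

$$U'\ge U+\Delta,\qquad \Delta=u\sum_i\epsilon_i(\xi_{i,t^*}'-\xi_{i,t^*}).$$

Given $(\xi_i)$, the terms of $\Delta$ are independent and bounded by $2c_nu=o(1)$. Its conditional mean and variance are

$$-\tfrac12\theta-sU\qquad\text{and}\qquad\tfrac12\theta\Big(v_{t^*}+(1-s)\sum_i\xi_{i,t^*}^2\Big).$$

By (5.2) and (5.3), the variance is $\theta+o(1)$ on $\{U>-k\}$, apart from an event of probability $o(p)$. The Berry–Esseen theorem now gives, for fixed $z$ and $k$,

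$$\nu_n(z,\infty)\ge\int_{(-k,\infty)}\Big\{\Phi\Big(\frac{y-z-\theta/2}{\theta^{1/2}}\Big)-o(1)\Big\}\,\nu_n(dy)-o(1).\tag{5.5}$$

The error inside the integral is uniform in $y$. It includes the effect of writing $y$ for $(1-s)y$.

Take $z=0$ and $\theta=k=1$. As $\Phi(-3/2)>e^{-3}$, we get $P(Z>u-1/u)\le e^3P(Z>u)$ for large $n$. The hypotheses remain true for any sequence of levels in $[u/2,u]$, so this inequality holds uniformly over those levels. Iteration proves (5.4) for $k\le u^2/2$. For larger $k$ it follows from $1/p\le\exp(u^2)$.

Let $\nu$ be a subsequential limit, and put $\Gamma(z)=\nu(z,\infty]$. Letting $n$ and then $k$ tend to infinity in (5.5) gives, at continuity points of $\Gamma$,

$$\Gamma(z)\ge E\,\Gamma(z+\theta/2+\theta^{1/2}\zeta),$$

where $\zeta$ is standard normal. Convolve with a smooth probability density of compact support and differentiate at $\theta=0$, as (5.4) permits. It follows that $\Gamma''+\Gamma'\le0$ in the sense of distributions. Thus $-e^y\Gamma'(y)$ is a non-decreasing function $h$. In particular $\nu$ has no atom at zero, so $\Gamma(0)=1$. This proves the lemma.

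By (5.4), every subsequence of $\nu_n$ has a vaguely convergent subsequence. For any limit,

$$e^z\Gamma(z)=e^z\nu\{\infty\}+\int_0^\infty h(z+y)e^{-y}\,dy$$

is non-decreasing in $z$. This proves (ii).

LEMMA 5.2. *In case* (i), *let $w$ be a smooth, non-decreasing function with $w'=4$ near $-\infty$ and $w'=0$ near $+\infty$. Then every subsequential limit $\nu$ satisfies*

$$\int e^w\,d\nu\le\int(w')^2e^w\,d\nu.\tag{5.6}$$

PROOF. Let $F=e^{w(U)}$ and $\operatorname{Ent}F=E(F\log F)-EF\log EF$. Entropy is subadditive over independent variables ([13]): $\operatorname{Ent}F\le\sum_iE\operatorname{Ent}_iF$, where the subscript means that all the vectors but the $i$th are held fixed. By Taylor's theorem,

$$\operatorname{Ent}_iF\le\operatorname{Var}_iF/(2\inf\nolimits_iF).$$

Let $U^{(i)}$ and $F^{(i)}$ result from replacing $\xi_i$ by $\xi_i'$. Since $|U-U^{(i)}|\le2c_nu=o(1)$, we have $\inf_iF=(1-o(1))F$ uniformly. Also $\operatorname{Var}_iF=E_i(F-F^{(i)})_+^2$, where $E_i$ integrates over $\xi_i$ and $\xi_i'$. Evaluating the altered sum at $t^*$ shows that

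$$(F-F^{(i)})_+\le(w'(U)+o(1))\,F\,u\,(\xi_{i,t^*}-\xi_{i,t^*}')_+.$$

Consequently

$$\operatorname{Ent}F\le\tfrac12u^2E\{(w'(U)^2+o(1))FQ\}.$$

Now $F$ and $w'$ are bounded, and $EF=O(p)$ by (5.4). So (5.3) gives

$$\operatorname{Ent}F\le\tfrac12u^2p\Big\{\int(w')^2e^w\,d\nu_n+o(1)\Big\}.\tag{5.7}$$

For a lower bound, use the variational inequality $\operatorname{Ent}F\ge E(FJ)-EF\log Ee^J$. Take $J=1_A\log(1/P(A))$ with $A=\{U>-k\}$. Then $Ee^J\le2$. Also $p\le P(A)\le e^{3k}p$, so that $\log(1/P(A))\sim u^2/2$. Hence

$$\operatorname{Ent}F\ge\tfrac12u^2p\Big\{\int_{(-k,\infty)}e^w\,d\nu_n-o(1)\Big\}.\tag{5.8}$$

The integrands are continuous on $(-\infty,\infty]$ and are $O(e^{4y})$ at $-\infty$. By (5.4) we may pass to the limit in (5.7) and (5.8). Letting $k\to\infty$ proves the lemma.

Since $h$ is bounded on every left half-line, dominated convergence extends (5.6) to the following piecewise linear function. Let $w(0)=0$, and let $w$ have slope $1+\epsilon$ on $(-\infty,0)$, slope $1-\epsilon$ on $(0,b)$ and slope zero on $(b,\infty)$, where $0<\epsilon<1$. For this choice (5.6) reads

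$$(2+\epsilon)\int_{-\infty}^0\epsilon e^{\epsilon y}h(y)\,dy\ \ge\ (2-\epsilon)\int_0^b\epsilon e^{-\epsilon y}h(y)\,dy+e^{(1-\epsilon)b}\,\Gamma(b).$$

The left side is finite, so letting $b\to\infty$ shows that $\nu\{\infty\}=0$. Dropping the last term, and letting first $b\to\infty$ and then $\epsilon\to0$, gives $h(-\infty)\ge h(+\infty)$. Thus $h$ is constant, and $\Gamma(0)=1$ makes it equal to one. Every subsequential limit therefore has $\Gamma(z)=e^{-z}$, which is (5.1). QED

We remark that neither order condition in part (i) can be relaxed. If $c_nu$ is merely bounded, $Z$ may be a standardized binomial variable with span of order $1/u$, and the ratio in (5.1) remains a step function. If $a_n$ is merely $O(u)$, let $S$ be a single sum satisfying the hypotheses, and put

$$S_t=S+\theta uk^{-1}\sum_{i\le k}t_i\epsilon_i,\qquad t\in\{-1,1\}^k,$$

with independent random signs $\epsilon_i$, $0<\theta<1$ and $k/u^2\to\infty$. Then $Z=S+\theta u$, and the ratio tends to $e^{-(1-\theta)z}$.
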